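# FLIPHAT Without Good Events: A Short Proof of the Regret Bound for Jointly Private Sparse Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse linear bandits model sequential decisions in which only a few of many user features affect the reward. For users whose features and rewards must stay private, Chakraborty, Roy and Basu (2024) introduced the algorithm FLIPHAT and bounded its regret under a margin condition with any exponent $\alpha\in[0,\infty]$. We give a short, self-contained proof of that bound for the same algorithm and tuning. FLIPHAT keeps its iterates in an $\ell_1$ ball, so the gap between the sample and population gradients needs to be controlled only at the $2d$ vertices of the ball. Sampling error and privacy noise then form a single coordinatewise perturbation of a contraction. The proof needs no sparse eigenvalues of the sample covariance, no good events and no burn-in period. For $\alpha=0$, it also improves the bound by the square root of the sparsity level.

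## 1 INTRODUCTION

In a linear contextual bandit, a learner sees one feature vector per action, chooses an action, and receives a noisy linear function of the chosen vector. In a *sparse linear contextual bandit* (SLCB), the vectors have a large dimension $d$, but only $s^*$ coordinates matter. The aim is a regret that grows logarithmically in $d$ (Li et al., 2021; Chakraborty et al., 2023).

**Privacy and FLIPHAT.** Features and rewards often describe individuals. Chakraborty, Roy and Basu (2024), henceforth CRB, designed FLIPHAT for SLCBs under joint differential privacy. It plays greedily in episodes of doubling length. Between episodes it refits its estimate by Noisy Iterative Hard Thresholding (N-IHT; Cai et al., 2021), which selects coordinates by Peeling (Dwork et al., 2021). The main theorem of CRB, their Theorem 5.6, bounds the regret of this algorithm.

**Related Work: Noisy Hard Thresholding.** Jain et al. (2014) showed that iterative hard thresholding tolerates any condition number $\kappa$ if it keeps $s\gtrsim\kappa^2s^*$ coordinates. For $s\gg s^*$, thresholding barely increases the distance to an $s^*$-sparse vector (Li et al., 2016; Shen and Li, 2018). Versions of this fact for Peeling appear in CRB, in Xia et al. (2024), and in the revised arXiv versions of Cai et al. (2021, 2026), which also run the recursion around the true parameter. Our Lemma 3.1 is a variant of these results.

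Viewing a sample iteration as a perturbed population iteration is the approach of Balakrishnan et al. (2017) to the EM algorithm. Wang et al. (2014) combined it with thresholding and $\ell_\infty$ errors. The closest work to ours is Zhang and Zhang (2021), who did so with Peeling. They bound the gradient error at a fixed parameter and use a fresh batch of data in every iteration. FLIPHAT reuses its data, and CRB handle this through sparse eigenvalues of the sample covariance. Two questions arise:

1. *Does the regret bound require any spectral property of the sample covariance?*
2. *Can a single estimate cover all episodes and all margin exponents?*

**Contributions.** The answers are no and yes.

1. *A pathwise recursion.* Theorem 3.2 bounds one iteration of N-IHT for every dataset and every realization of the noise. The data enter only through a maximum of $2d^2$ averages.
2. *A short proof of the regret bound.* The recursion gives a moment bound valid from the first episode (Proposition 4.4). Summing it proves the theorem of CRB (Theorem 4.5). The only outside result used is Hoeffding's bound for sub-Gaussian sums.
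3. *Two by-products.* The margin-free bound improves by a factor $\sqrt s$ (Corollary 4.6). Also, anti-concentration is needed at one scale only. This matters because the all-scales condition printed in CRB cannot be satisfied (Appendix A).

Our subject is the regret theorem. We neither use nor re-prove the privacy guarantee, the lower bound, or the general-loss estimation theorem of CRB.

## 2 PROBLEM FORMULATION

Let $d,K,T\ge2$. In round $t\in[T]$, the learner sees contexts $x_1(t),\dots,x_K(t)\in\mathbb R^d$. These tuples are i.i.d. over time, with arbitrary dependence between arms. The learner plays $a_t\in[K]$ and receives
$$r(t)=x_{a_t}(t)^\top\beta^*+\zeta(t),$$
where $\zeta(t)$ is noise and $\beta^*$ has support $S^*$ of size $s^*\ge1$. Let $a_t^*$ maximize $x_i(t)^\top\beta^*$ over $i$. The regret is
$$R(T)=\sum_{t\le T}\Delta_t,\qquad \Delta_t=\big(x_{a_t^*}(t)-x_{a_t}(t)\big)^\top\beta^*.$$
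The margin in round $t$ is $\Gamma_t=x_{a_t^*}(t)^\top\beta^*-\max_{i\ne a_t^*}x_i(t)^\top\beta^*$. Ties are always broken by a fixed rule.

We write $\mathbb B=\{\theta:\|\theta\|_1\le b_{\max}\}$, and $\Pi$ for the Euclidean projection onto $\mathbb B$. The vector $v_S$ is $v$ with the entries outside $S$ set to zero, and $\mathrm{clip}_R$ is the projection onto $[-R,R]$. For a random variable $Y$, let $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$ and $\|Y\|_{\psi_2}=\inf\{c>0:\mathbb Ee^{Y^2/c^2}\le2\}$.

**Connection with Prior Proofs.** Table 1 compares our proof with that of CRB, the only other proof of the theorem known to us. The newer thresholding inequalities cited above address the second row. Our savings in the other rows come from the $\ell_1$ constraint and from working with moments.

*Table 1: Ingredients of the two proofs.*

| Task | CRB | This paper |
|---|---|---|
| Curvature | Sample sparse eigenvalues, imported from Chakraborty et al. (2023) | Two one-line bounds on a population matrix |
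| Peeling | An imported lemma, then Young's inequality with tuned constants | Pigeonhole and triangle inequalities |
| Randomness | Four good events per episode | Moments of two maxima |
| Clipping | The event that no reward is clipped | A bias of order $n^{-1/2}$ |
| Early episodes | Separate burn-in | No separate treatment |
| Margin | Five cases | One inequality |

Three further ingredients are borrowed. Controlling least squares over an $\ell_1$ ball through entrywise deviations is classical (Greenshtein and Ritov, 2004). Deriving curvature from anti-concentration of the arms follows Li et al. (2021) and Chakraborty et al. (2023). The margin step is the usual comparison inequality for plug-in rules (Audibert and Tsybakov, 2007).

## 3 PATHWISE ANALYSIS: PEELING AROUND THE POPULATION GRADIENT

Given data $(x_t,y_t)_{t\in[n]}$, the clipped least-squares gradient is
$$g(\theta)=\frac1n\sum_{t=1}^n x_t\big(x_t^\top\theta-\mathrm{clip}_R(y_t)\big).$$

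**Algorithm 1 (N-IHT, with Peeling written out).** The inputs are $s\le d$ and $\epsilon,\delta,M,R,B,\eta$. Set
$$\nu=\frac{2\eta BM\sqrt{3s\log(M/\delta)}}{n\epsilon}.$$
Start from any $\theta^0\in\mathbb B$. For $m=0,\dots,M-1$:

1. Set $v=\theta^m-\eta g(\theta^m)$.
2. Draw fresh independent Laplace variables $w_{ij}$ of scale $\nu$, for $0\le i\le s$ and $j\in[d]$.
3. Start with $S=\emptyset$. For $i=1,\dots,s$, add to $S$ the index $j\notin S$ that maximizes $|v_j|+w_{ij}$.
4. Set $\theta^{m+1}=\Pi\big((v+w_0)_S\big)$, where $w_0=(w_{0j})_{j\in[d]}$.

Return $\theta^M$.

Let $W_m=\max_{i,j}|w_{ij}|$ be the largest noise drawn in iteration $m$. All we need from Peeling is that it selects nearly the largest coordinates.

**Lemma 3.1 (Approximate selection).** *Let $u\in\mathbb R^d$, $\omega\ge0$ and $|S|=s>s^*$. Suppose $|u_k|\le|u_j|+2\omega$ for all $j\in S$ and $k\notin S$. Then*
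$$\|u_S-\beta^*\|_2\le\Big(1+\sqrt{\tfrac{s^*}{s-s^*}}\Big)\,\|(u-\beta^*)_{S\cup S^*}\|_2+2\omega\sqrt{s^*}.$$

Now let $\Sigma$ be any symmetric matrix such that, for some $0<\underline\kappa\le\bar\kappa$,
$$0\preceq\Sigma\preceq\bar\kappa I,\qquad e^\top\Sigma e\ge\underline\kappa\|e\|_2^2\quad\text{whenever }\|e\|_0\le s+s^*.\tag{1}$$
Put $\kappa=\bar\kappa/\underline\kappa$ and
$$G=\max_{\theta\in\mathbb B}\|g(\theta)-\Sigma(\theta-\beta^*)\|_\infty .$$

**Theorem 3.2 (One iteration).** *Suppose that (1) holds, $\beta^*\in\mathbb B$, $\eta\in[\frac1{2\bar\kappa},\frac1{\bar\kappa}]$ and $s\ge65\kappa^2s^*$. Then, for all data, all noise values and all $1\le m<M$,*
$$\|\theta^{m+1}-\beta^*\|_2\le\Big(1-\frac1{8\kappa}\Big)\|\theta^m-\beta^*\|_2+3\sqrt s\,(\eta G+W_m).$$

Both results are proved in Appendix B.

*Implications.* The theorem assumes nothing about the sample covariance, and applies even when $n=1$. The function maximized in $G$ is convex, so its maximum is attained at one of the $2d$ vertices of $\mathbb B$. The dependence of the iterates on the data therefore costs only a union bound.

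## 4 FLIPHAT: ALGORITHM & REGRET ANALYSIS

### 4.1 Algorithm

**Algorithm 2 (FLIPHAT).** Episode $\ell\ge0$ consists of the rounds $2^\ell\le t<2^{\ell+1}$. In episode $0$, play a random arm. For each $\ell\ge1$:

1. Compute $\hat\beta_\ell$ by running Algorithm 1 on the $n=2^{\ell-1}$ chosen contexts and rewards of episode $\ell-1$, with
$$M=\max\{1,\lceil28\kappa\log(b_{\max}^2n)\rceil\},\quad R=x_{\max}b_{\max}+\sigma\sqrt{2\log n},\quad B=c_B(R+x_{\max}b_{\max}).$$
2. Throughout episode $\ell$, play $a_t=\arg\max_i x_i(t)^\top\hat\beta_\ell$.

Here $x_{\max}$ and $\sigma$ are the constants in the assumptions below. CRB take $c_B=1$ and step size $1/(2\bar\kappa)$. We allow any fixed $c_B>0$, including the value $2x_{\max}$ given by a direct bound on the sensitivity of $g$. Our range for $\eta$ covers the squared loss both with and without the factor $\frac12$.

### 4.2 Regret Analysis

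**Assumption 4.1 (Contexts).** There are constants $x_{\max},\vartheta,\xi>0$ such that, for every arm $i$:

(a) $\|x_i(t)\|_\infty\le x_{\max}$ almost surely.

(b) $\|u^\top x_i(t)\|_{\psi_2}\le\vartheta$ for every unit vector $u$.

(c) $\mathbb P\big((u^\top x_i(t))^2\le h\big)\le\xi h$ at the single value $h=1/(2K\xi)$, for every $(s+s^*)$-sparse unit vector $u$.

**Assumption 4.2 (Parameter and margin).** We have $\beta^*\in\mathbb B$. There are $A,\Delta_*>0$ and $\alpha\in[0,\infty]$ such that
$$\mathbb P(\Gamma_t\le h)\le(h/\Delta_*)^\alpha\qquad\text{for }A\sqrt{\log(d)/T}\le h\le\Delta_*.$$
For $\alpha=\infty$, this means that the inequality holds with every finite exponent.

**Assumption 4.3 (Noise).** The $\zeta(t)$ are independent of each other, of the contexts, and of the algorithm's random draws. They satisfy $\mathbb Ee^{\lambda\zeta(t)}\le e^{\sigma^2\lambda^2/2}$ for all real $\lambda$.

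*Remarks.* These are the assumptions of CRB, with (c) required at one scale and their sparse eigenvalue assumption omitted. CRB write the sparsity level in (c) as $Cs^*$. Their proof applies the resulting curvature bound to $\theta^m-\beta^*$, so it too needs $Cs^*\ge s+s^*$.

From now on, fix
$$\bar\kappa\ge\vartheta^2\log(2K),\qquad 0<\underline\kappa\le\frac1{4K\xi},\qquad \eta\in\Big[\frac1{2\bar\kappa},\frac1{\bar\kappa}\Big],\qquad 65\kappa^2s^*\le s\le d.\tag{2}$$
This makes explicit the choices $\bar\kappa\asymp\log K$, $\underline\kappa\asymp K^{-1}$ and $s\gtrsim\kappa^2s^*$ of CRB. The symbol $\lesssim$ hides factors that depend only on $x_{\max},b_{\max},\sigma,\bar\kappa,\underline\kappa,c_B,A$ and the exponent $p$ or $\alpha$. When $\alpha=\infty$, they also depend on $\Delta_*$. They never depend on $d,s,s^*,T,\ell,\epsilon$ or $\delta$.

**Proposition 4.4 (Moments of the estimation error).** *Suppose Assumptions 4.1–4.3 and (2) hold, $\epsilon>0$ and $0<\delta<e^{-1}$. Then, for all $\ell\ge1$ and $p\ge1$,*
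$$\big\|\,\|\hat\beta_\ell-\beta^*\|_2\big\|_{L^p}\lesssim\sqrt{\frac{s\log d}{2^\ell}}+\frac{s\log d\,\sqrt{\log(1/\delta)}}{\epsilon}\cdot\frac{\ell^2}{2^\ell}.$$

To state the regret bound, set
$$U^2=(s+s^*)^2\log d,\qquad V^2=\frac{(s+s^*)^3\log^2d\,\log(1/\delta)}{\epsilon^2}.$$

**Theorem 4.5 (Regret of FLIPHAT; Theorem 5.6 of CRB).** *Under the hypotheses of Proposition 4.4,*
$$\mathbb E[R(T)]\lesssim x_{\max}b_{\max}+I_\alpha\vee J_\alpha(\epsilon,\delta).$$
*Here $I_\infty=U^2$ and $J_\infty=V^2$, while for $\alpha<\infty$,*
$$I_\alpha=\frac{U^{1+\alpha}}{\Delta_*^\alpha}\cdot\frac{T^{(1-\alpha)/2}-1}{1-\alpha},\qquad J_\alpha=\frac{V^{1+\alpha}}{\Delta_*^\alpha}\sum_{\ell=0}^{\lfloor\log_2T\rfloor+1}\frac{\ell^{2\alpha+2}}{2^{\alpha\ell}}.$$
*At $\alpha=1$, the last fraction in $I_\alpha$ is read as its limit $\frac12\log T$.*

**Corollary 4.6 (No margin condition).** *Under the same hypotheses with $\alpha=0$,*
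$$\mathbb E[R(T)]\lesssim\sqrt{sT\log d}+\frac{s\log d\,\sqrt{\log(1/\delta)}\,\log^3T}{\epsilon}.$$

The proofs are in Appendix C. We compare these statements with that of CRB.

1. *The form of $I_\alpha$.* In their statement, the "$-1$" is misprinted inside the exponent of $T$. The expression above is the one derived in their Appendix E.3.
2. *Burn-in.* Their additive term $x_{\max}b_{\max}(s+s^*)\log d$ is replaced by the regret of the first round. We need no relation between $T$ and $d$.
3. *Hidden constants.* In both proofs the constant depends on $b_{\max}$, which enters the Laplace scale. In ours, it also enters the coefficient of $I_\alpha$. The optional Appendix D removes that dependence, at the price of restoring their additive term.
4. *Sparsity.* Both terms of Corollary 4.6 are smaller than $I_0$ and $J_0$ by a factor of order $\sqrt s$.

## 5 CONCLUSION

FLIPHAT projects onto an $\ell_1$ ball in order to bound the sensitivity of its gradients. The same projection keeps the sample gradient uniformly close to the population gradient. This reduces the regret theorem to one deterministic recursion, moment bounds for two maxima, and a sum over episodes. We leave open whether the $\sqrt s$ gain of Corollary 4.6 extends to $\alpha>0$ without extra logarithmic factors.

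## A DISCUSSION ON ASSUMPTIONS

CRB require the inequality in Assumption 4.1(c) for every $h>0$, over a set of directions that contains all $2$-sparse unit vectors. No bounded distribution satisfies this. Indeed, take $u=(\cos\phi,\sin\phi,0,\dots,0)$ with $\phi$ uniform. For fixed $x$ with $\|x\|_\infty\le x_{\max}$, we have $u^\top x=r\cos(\phi-\phi_0)$ with $r\le\sqrt2x_{\max}$. Hence, for $h\le2x_{\max}^2$,
$$\mathbb P_\phi\big((u^\top x)^2\le h\big)\ge\frac2\pi\cdot\frac{\sqrt h}{\sqrt2\,x_{\max}}.$$
Averaging over $x$ gives $\xi h\ge\sqrt{2h}/(\pi x_{\max})$, which fails for small $h$. Our proof makes no use of this contradiction.

The one-scale condition can be satisfied in every dimension. Let each context be uniform on $[-1,1]^d$. Then (a) and (b) hold with absolute constants. Hyperplane sections of a cube of unit side have volume at most $\sqrt2$ (Ball, 1986), so $u^\top x$ has density at most $1/\sqrt2$ for every unit vector $u$. Thus (c) holds with $\xi=4K$. As in CRB, we regard $K$ as fixed.

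## B PROOFS IN SECTION 3

### B.1 Proof of Lemma 3.1

Let $z=(u-\beta^*)_{S\cup S^*}$. The set $S\setminus S^*$ has at least $s-s^*$ elements, and $u$ agrees with $z$ on it. So some $j\in S$ has $|u_j|\le\|z\|_2/\sqrt{s-s^*}$. By hypothesis, every $k\notin S$ then satisfies
$$|u_k|\le\frac{\|z\|_2}{\sqrt{s-s^*}}+2\omega.$$
Since $u_S-\beta^*=z-u_{S^*\setminus S}$ and $|S^*\setminus S|\le s^*$, the triangle inequality gives the claim. ∎

### B.2 Proof of Theorem 3.2

The projection $\Pi$ keeps zero coordinates at zero. Otherwise, resetting such a coordinate to zero would give a closer point of $\mathbb B$. So for $m\ge1$, the iterate $\theta^m\in\mathbb B$ is $s$-sparse, and $e=\theta^m-\beta^*$ is $(s+s^*)$-sparse. Put
$$u=\theta^m-\eta\Sigma e,\qquad \omega=\eta G+W_m.$$

**Step 1: The population step contracts.** Since $0\preceq I-\eta\Sigma\preceq I$, condition (1) gives
$$\|u-\beta^*\|_2^2=e^\top(I-\eta\Sigma)^2e\le e^\top(I-\eta\Sigma)e\le\Big(1-\frac1{2\kappa}\Big)\|e\|_2^2\le\Big(1-\frac1{4\kappa}\Big)^2\|e\|_2^2.$$

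**Step 2: Peeling $v$ selects nearly the largest coordinates of $u$.** By the definition of $G$, we have $\|v-u\|_\infty\le\eta G$. If $j$ is selected at stage $i$ and $k$ is never selected, then $|v_k|+w_{ik}\le|v_j|+w_{ij}$. Hence $|u_k|\le|u_j|+2\omega$, and Lemma 3.1 applies.

**Step 3: Combining.** The map $\Pi$ is nonexpansive and fixes $\beta^*$. Also, $\|(v+w_0)_S-u_S\|_2\le\omega\sqrt s$ and $s-s^*\ge64\kappa^2s^*$. Therefore
$$\|\theta^{m+1}-\beta^*\|_2\le\|u_S-\beta^*\|_2+\omega\sqrt s\le\Big(1+\frac1{8\kappa}\Big)\Big(1-\frac1{4\kappa}\Big)\|e\|_2+3\omega\sqrt s.$$
The product of the two factors is at most $1-\frac1{8\kappa}$. ∎

## C PROOFS IN SECTION 4

We use two standard facts, in which $c$ is an absolute constant.

**(F1) Hoeffding's bound.** If $Z_1,\dots,Z_n$ are independent and $\|Z_t\|_{\psi_2}\le L$, then $\mathbb E\exp\big(\lambda\sum_t(Z_t-\mathbb EZ_t)\big)\le e^{c\lambda^2nL^2}$ for all real $\lambda$. Under Assumption 4.3, $\|\zeta(t)\|_{\psi_2}\le c\sigma$. See Vershynin (2018, Proposition 2.5.2 and Lemma 2.6.8).

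**(F2)** If $Y\ge0$ and $\mathbb Ee^Y\le N$, then $\|Y\|_{L^p}\le\log N+p$. This follows by taking expectations in $(Y-\log N)_+^p\le p^pe^Y/N$.

### C.1 Proof of Proposition 4.4

Condition on everything that precedes the rounds of episode $\ell-1$, including $\hat\beta_{\ell-1}$ (or the random arm, if $\ell=1$). The bounds below are deterministic, so they also hold unconditionally.

During that episode, the arm played is a fixed function of the current contexts. The $n=2^{\ell-1}$ chosen contexts $x_t$ are therefore i.i.d. and independent of the noise variables $\zeta_t$ in the rewards $y_t=x_t^\top\beta^*+\zeta_t$. Let $\Sigma=\mathbb E[x_tx_t^\top]$.

**Step 1: $\Sigma$ satisfies (1).** For a unit vector $u$, Jensen's inequality and Assumption 4.1(b) give
$$u^\top\Sigma u\le\mathbb E\max_i(u^\top x_i(t))^2\le\vartheta^2\log\sum_{i}\mathbb Ee^{(u^\top x_i(t))^2/\vartheta^2}\le\vartheta^2\log(2K)\le\bar\kappa.\tag{3}$$
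Suppose $u$ is also $(s+s^*)$-sparse. By Assumption 4.1(c) and a union bound, with probability at least $\frac12$ all $K$ arms have $(u^\top x_i(t))^2>1/(2K\xi)$. Hence $u^\top\Sigma u\ge1/(4K\xi)\ge\underline\kappa$.

**Step 2: Moments of $G$.** Fix a vertex $\theta$ of $\mathbb B$ and a coordinate $j$. Then $g_j(\theta)$ is the average of the independent variables
$$Z_t=x_{tj}\big(x_t^\top\theta-\mathrm{clip}_R(y_t)\big),\qquad |Z_t|\le x_{\max}(2x_{\max}b_{\max}+|\zeta_t|).$$
Thus $\|Z_t\|_{\psi_2}\le L$ for a constant $L$ depending only on $x_{\max},b_{\max},\sigma$.

Without clipping, $Z_t$ would have mean $[\Sigma(\theta-\beta^*)]_j$. Clipping changes $y_t$ by at most $|\zeta_t|\mathbf 1\{|\zeta_t|>\sigma\sqrt{2\log n}\}$. The event in this indicator has probability at most $2/n$, and $\mathbb E\zeta_t^2\le\sigma^2$. By Cauchy–Schwarz, clipping shifts the mean of $Z_t$ by at most $x_{\max}\sigma\sqrt{2/n}$.

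Since the maximum defining $G$ is attained at a vertex,
$$G\le x_{\max}\sigma\sqrt{2/n}+G',$$
where $G'$ is the largest of the $4d^2$ quantities $\pm\frac1n\sum_t(Z_t-\mathbb EZ_t)$. By (F1) with $\lambda=\pm\sqrt{\log(d)/n}/L$, we have $\mathbb E\exp(G'\sqrt{n\log d}/L)\le4d^{2+c}$. Then (F2) yields
$$\|G\|_{L^p}\lesssim\sqrt{\log(d)/n}.\tag{4}$$

**Step 3: Moments of $W_m$.** A Laplace variable $w$ of scale $\nu$ has $\mathbb Ee^{|w|/(2\nu)}=2$, so $\mathbb Ee^{W_m/(2\nu)}\le2(s+1)d\le4d^2$. Moreover, $M\lesssim\ell$ and $B\lesssim\sqrt\ell$, and $\log(M/\delta)\lesssim\ell\log(1/\delta)$ because $\delta<e^{-1}$. By (F2),
$$\|W_m\|_{L^p}\lesssim\nu\log d\lesssim\frac{\sqrt{s\log(1/\delta)}\,\log d}{\epsilon}\cdot\frac{\ell^2}{2^\ell}.\tag{5}$$

**Step 4: Unrolling.** Iterate Theorem 3.2, starting from $\|\theta^1-\beta^*\|_2\le2b_{\max}$. Since $M\ge4\kappa\log(b_{\max}^2n)$, the initial error shrinks to at most
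$$2b_{\max}\Big(1-\frac1{8\kappa}\Big)^{M-1}\le\frac{16}7b_{\max}e^{-M/(8\kappa)}\le\frac3{\sqrt n}.$$
The geometric weights on the perturbations sum to at most $8\kappa$. Minkowski's inequality now gives
$$\big\|\,\|\hat\beta_\ell-\beta^*\|_2\big\|_{L^p}\le\frac3{\sqrt n}+24\kappa\sqrt s\,\Big(\eta\|G\|_{L^p}+\max_m\|W_m\|_{L^p}\Big).$$
Substituting (4) and (5) completes the proof. ∎

### C.2 Proof of Theorem 4.5

The first round costs at most $2x_{\max}b_{\max}$. For $1\le\ell\le\log_2T$, define
$$H_\ell=2x_{\max}\|\hat\beta_\ell-\beta^*\|_1+A\sqrt{\log(d)/T}.$$
The vector $\hat\beta_\ell-\beta^*$ is $(s+s^*)$-sparse and $2^\ell\le T$, so Proposition 4.4 gives
$$\|H_\ell\|_{L^p}\lesssim U2^{-\ell/2}+V\ell^22^{-\ell}.\tag{6}$$

**One round.** Let $t$ lie in episode $\ell$. Because $a_t$ is greedy for $\hat\beta_\ell$,
$$\Delta_t\le\big(x_{a_t^*}(t)-x_{a_t}(t)\big)^\top(\beta^*-\hat\beta_\ell)\le H_\ell.\tag{7}$$
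If $\Delta_t>0$, then $\Gamma_t\le\Delta_t$. Hence $\Delta_t\le H_\ell\mathbf 1\{\Gamma_t\le H_\ell\}$.

The margin $\Gamma_t$ is independent of $H_\ell$. For finite $\alpha$, the margin inequality holds for all $h\ge A\sqrt{\log(d)/T}$, since it is trivial for $h>\Delta_*$. Conditioning on $H_\ell$ and using (6) with $p=1+\alpha$, we obtain
$$\mathbb E\Delta_t\le\Delta_*^{-\alpha}\,\mathbb EH_\ell^{1+\alpha}\lesssim\Delta_*^{-\alpha}\big(U2^{-\ell/2}+V\ell^22^{-\ell}\big)^{1+\alpha}.\tag{8}$$

**Summing for $\alpha<\infty$.** Episode $\ell$ has at most $2^\ell$ rounds, so
$$\sum_{t=2}^T\mathbb E\Delta_t\lesssim\frac{U^{1+\alpha}}{\Delta_*^\alpha}\sum_{\ell=1}^{\lfloor\log_2T\rfloor}2^{\ell(1-\alpha)/2}+\frac{V^{1+\alpha}}{\Delta_*^\alpha}\sum_{\ell=1}^{\lfloor\log_2T\rfloor}\frac{\ell^{2\alpha+2}}{2^{\alpha\ell}}.$$
The second term is at most $J_\alpha$. The first is at most $4I_\alpha$, because $2^{\ell(1-\alpha)/2}\le2\int_{2^{\ell-1}}^{2^\ell}x^{-(1+\alpha)/2}\,dx$.

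**Summing for $\alpha=\infty$.** Now (8) holds with both exponents $0$ and $2$. Put $Q=U+V$. Since $\ell^22^{-\ell/2}$ is bounded,
$$\sum_{t=2}^T\mathbb E\Delta_t\lesssim\sum_{\ell\ge1}\min\Big\{Q2^{\ell/2},\ \frac{Q^32^{-\ell/2}}{\Delta_*^2}\Big\}\lesssim\frac{Q^2}{\Delta_*}\lesssim I_\infty\vee J_\infty.$$
The middle step splits the sum at $2^{\ell/2}=Q/\Delta_*$ into two geometric series. ∎

### C.3 Proof of Corollary 4.6

As is common for sub-Gaussian contexts (see Ren and Zhou, 2020), we bound the regret through the $\ell_2$ error. The first inequality of (7) gives $\Delta_t\le2\max_i|x_i(t)^\top(\hat\beta_\ell-\beta^*)|$. Conditioning on $\hat\beta_\ell$ and applying Cauchy–Schwarz and (3), we get
$$\mathbb E\Delta_t\le2\sqrt{\bar\kappa}\;\mathbb E\|\hat\beta_\ell-\beta^*\|_2.$$
Apply Proposition 4.4 with $p=1$, multiply by $2^\ell$, and sum over $1\le\ell\le\log_2T$. The cost of the first round is absorbed in the constant. ∎

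## D DEPENDENCE ON $b_{\max}$

This appendix is not needed for the results above. Under the hypotheses of Theorem 4.5, we show that
$$\mathbb E[R(T)]\le C_1\big(x_{\max}b_{\max}(s+s^*)\log d+I_\alpha\big)+C_2J_\alpha,$$
where $C_1$ and $C_2$ are constants as in Section 4.2, and $C_1$ does not depend on $b_{\max}$.

We use the following covariance bound (Vershynin, 2012, Theorem 5.39 and Remark 5.40). Take $n$ i.i.d. vectors in $\mathbb R^k$ whose projections on unit vectors have $\psi_2$ norm at most $L$. For each $\tau\ge0$, with probability at least $1-2e^{-c_L\tau^2}$, their sample and population second-moment matrices differ in operator norm by at most $\max(\gamma,\gamma^2)$. Here $\gamma=(C_L\sqrt k+\tau)/\sqrt n$, and $c_L,C_L>0$ depend only on $L$.

Work in the setting of Appendix C.1. There $\mathbb Ee^{(u^\top x_t)^2/\vartheta^2}\le2K$ for unit vectors $u$, so Jensen's inequality lets us take $L=\sqrt{2\bar\kappa}$. Let $\hat\Sigma=\frac1n\sum_tx_tx_t^\top$. Let $\mathcal E_\ell$ be the event that every principal submatrix of $\hat\Sigma-\Sigma$ of size at most $3s$ has norm at most $\underline\kappa/16$. Taking $\tau$ to be a small multiple of $\sqrt n$, a union bound gives
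$$\mathbb P(\mathcal E_\ell^c)\le2d^{3s}e^{-c'n}\qquad\text{for }n\ge s/c',$$
where $c'>0$ depends only on $\bar\kappa$ and $\underline\kappa$. Hence $\sum_\ell2^\ell\,\mathbb P(\mathcal E_\ell^c)=O(s\log d)$, and the episodes in which $\mathcal E_\ell$ fails contribute $O(x_{\max}b_{\max}s\log d)$ to the expected regret.

On $\mathcal E_\ell$, repeat Appendix B.2 with $u=\theta^m-\eta\hat\Sigma e$. Then $v-u=-\eta g(\beta^*)$, so $G$ is replaced by $\|g(\beta^*)\|_\infty$. Since $|S\cup S^*\cup\operatorname{supp}(\theta^m)|\le3s$,
$$\|(u-\beta^*)_{S\cup S^*}\|_2\le\|(I-\eta\Sigma)e\|_2+\frac{\eta\underline\kappa}{16}\|e\|_2\le\Big(1-\frac3{16\kappa}\Big)\|e\|_2.$$
The recursion therefore holds with factor $1-\frac1{16\kappa}$. As $M\ge8\kappa\log(b_{\max}^2n)$, the initial error still shrinks to at most $3/\sqrt n$.

At $\theta=\beta^*$ we have $|Z_t|\le x_{\max}|\zeta_t|$, because clipping is $1$-Lipschitz and fixes $x_t^\top\beta^*$. So (4) holds for $\|g(\beta^*)\|_\infty$ with a constant free of $b_{\max}$. Consequently, (6) holds for $H_\ell\mathbf 1_{\mathcal E_\ell}$ with a coefficient of $U$ free of $b_{\max}$. The event $\mathcal E_\ell$ is determined before episode $\ell$, so Appendix C.2 applies to $\Delta_t\mathbf 1_{\mathcal E_\ell}$ and gives the remaining terms $C_1I_\alpha+C_2J_\alpha$. ∎
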